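# A Dichotomy for Maximum Expected Utility Decoding over Lattices with Finite-State Counting Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of finding, in a given lattice of label sequences, a sequence of maximum expected utility. The utility is any fixed *counting utility*, a class that contains all polynomials in the counts kept by a finite automaton reading the hypothesis and the gold labels in parallel. We show that every such utility is of one of two kinds. For the first kind, decoding against an explicit list of references takes polynomial time, and any model that can be sampled can be decoded, with high probability, to additive error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. For the second kind, decoding is NP-hard even with a constant additive error, for explicit lists and lattices of width two. One algebraic condition separates the two kinds, and it is decidable for automata with counters. The classification of exact decoding against lists extends to F-scores built from such counts.

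## 1 Introduction

### 1.1 Motivation and Scope

Jansche (2007) observed that many evaluation measures for sequence labeling are computed by a small automaton that reads the hypothesis and the gold labels together and keeps a few counts. This gives one method for *evaluating* the expected utility of a hypothesis under all of these measures. His method for *decoding*, that is, for finding the best hypothesis, applies only to the F-score with independent labels.

Later work has treated decoding one family of measures at a time. There are algorithms for the F-score under arbitrary dependence (Dembczyński et al., 2011; Waegeman et al., 2014) and for sums of local terms (Yau and Holmes, 2013; Lember and Koloydenko, 2014). For other measures one usually searches heuristically or substitutes a simpler utility (Goel and Byrne, 2000; Tromble et al., 2008).

In this paper we determine which counting utilities can be decoded efficiently. We show that there is only one obstruction: a hypothesis can store many bits in each of two regions, and a reference can select one bit from each region and make the two interact. When this happens, decoding contains the maximum cut problem. When it does not, one generic dynamic program decodes in polynomial time. The main work is to prove that the absence of this pattern leaves only polynomially many states to explore.

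Three restrictions apply throughout.

1. The utility is fixed, and the degree of the polynomial running time depends on it.
2. The admissible hypotheses are given by a lattice that is part of the input. Our algorithm also covers the case where all strings are admissible, but our hardness result uses the lattice.
3. Exact decoding is for models given as weighted lists, such as $N$-best lists or samples. General models are decoded to additive error $\varepsilon$. Section 4.1 explains why this error is unavoidable.

### 1.2 Background and Notation

Let $\Sigma$ be a finite label set, for instance $\{0,1\}$. A *utility* assigns a number $U(z,y)$ to a hypothesis $z$ and a gold sequence $y$ of the same length. A *list model* consists of references $y^1,\dots,y^N\in\Sigma^n$ with rational probabilities $p_1,\dots,p_N$. The expected utility of $z$ is
$$f(z)=\sum_{k=1}^N p_k\,U(z,y^k). \tag{1}$$

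A *lattice* is a layered acyclic automaton accepting a nonempty set $H\subseteq\Sigma^n$. Its width is the largest number of states in a layer.

A *trellis for $f$* is a lattice that accepts all of $\Sigma^n$ and has weights on its arcs and final states, such that the weights along every accepting path with label $z$ sum to $f(z)$. Given a trellis, we can maximize $f$ over any lattice by intersecting the two and running the Viterbi algorithm.

### 1.3 Counting Utilities

A *representation* of $U$ consists of a rational row vector $\alpha$, a rational column vector $\eta$, and an integer $d\times d$ matrix $\mu(c,c')$ for each pair of labels, such that
$$U(z,y)=\alpha\,\mu(z,y)\,\eta,\qquad \mu(z,y)=\mu(z_1,y_1)\cdots\mu(z_n,y_n).$$
We call it a *counting representation*, and $U$ a *counting utility*, if

1. all matrices $\mu(c,c')$ are block upper triangular for one common block partition, and
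2. their block diagonal parts generate a finite monoid $\mathcal M$.

We write $\overline X$ for the block diagonal part of $X$, so that $\overline{XY}=\overline X\,\overline Y$. This normal form comes from the study of weighted automata with polynomially bounded integer values (Schützenberger, 1962; Berstel and Reutenauer, 2011, Chapter 9).

The main example is a *counter automaton*. This is a deterministic finite automaton on label pairs whose transitions add fixed integer vectors to a vector $c$ of counters, initially zero. If it ends in state $q$, it outputs $a_q(c)$, where $a_q$ is a polynomial with rational coefficients.

To represent it, fix a positive bound on the degrees of the $a_q$. Use one coordinate $[\text{state}=q]\,c^\gamma$ for each state $q$ and each monomial $c^\gamma$ within that bound. Reading a label pair updates these coordinates linearly. If they are ordered by degree, the update is block triangular, and each diagonal block is the 0/1 matrix of a function. So this is a counting representation. Counter automata compute true positives, Hamming distance, zero–one loss, the $P_k$ count for a fixed window, and the number of correct chunks. They also compute all polynomials in these quantities.

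Fix a counting representation. All constants below may depend on it. Fix an integer $\omega\ge d$ such that $\tau^\omega$ is idempotent for every $\tau\in\mathcal M$.

**Lemma 1.** *Let $X=\mu(z,y)$ with $|z|\le n$.*

1. *The entries of $X$ are $O(n^{d-1})$. Hence $X$ takes only polynomially many values.*
2. $\operatorname{rank}X^\omega=\operatorname{rank}\overline X^{\,\omega}$.
3. *For $i\ge1$, the entries of $X^{\omega i}$ are polynomials in $i$ of degree less than $d$.*

*Proof.* Write each factor of $X$ as its block diagonal part plus a remainder, and expand. A nonzero term has fewer than $d$ remainders, and the products between them lie in the finite set $\mathcal M$. This proves (1).

The matrices $X$ and $\overline X$ have the same characteristic polynomial. As $\omega\ge d$, both ranks in (2) equal the number of its nonzero roots, counted with multiplicity.

Finally, $E=X^\omega$ has eigenvalues in $\{0,1\}$ and vanishes on its generalized null space. Thus $E(E-1)^d=0$, and $E^i=\sum_{k<d}\binom{i-1}{k}E(E-1)^k$. ∎

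## 2 Maximum Expected Utility Inference

### 2.1 Problem Statement

The *decoding problem* for $U$ takes a lattice $H$ and a list model, and asks for
$$\hat z=\operatorname*{argmax}_{z\in H}f(z). \tag{2}$$

One could search over prefixes of $z$ while recording the state of the utility automaton for every reference. In general this produces exponentially many combinations of states. We need to know which differences between prefixes can be ignored.

### 2.2 Ports and Signals

A *port* consists of two hypothesis strings $a,b$ and three reference strings $s,r,s'$, all of the same positive length, such that
$$\mu(a,s)=\mu(b,s)=:L,\qquad \mu(a,s')=\mu(b,s')=:R.$$
Its *signal* is the matrix
$$L^\omega\,\Delta\,R^\omega,\qquad\text{where }\Delta=\mu(a,r)-\mu(b,r).$$

To see what this means, consider a hypothesis made of many slots, each holding $a$ or $b$. The strings $s$ and $s'$ cannot tell the two apart. The reference $s\cdots s\,r\,s'\cdots s'$ therefore reads a single slot of its choice. The signal is the part of that reading which survives long stretches of unread slots on both sides.

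Let $\mathcal A$ be the rational span of all matrices $\mu(z,y)$, including the identity. Let $\mathcal I$ be the two-sided ideal of $\mathcal A$ generated by all signals, and let $\mathcal I^2$ be the span of products of two elements of $\mathcal I$. The condition $\alpha\mathcal I^2\eta=0$ says that two readings never interact.

**Theorem 1.** *Let $U$ be a fixed counting utility.*

*(a) If $\alpha\mathcal I^2\eta=0$, then for every list model a trellis for $f$ can be built in polynomial time. In particular, decoding takes polynomial time.*

*(b) Otherwise there is a constant $\varepsilon_U>0$ such that it is NP-hard to find $z\in H$ with $f(z)\ge\max_H f-\varepsilon_U$, even for lattices of width two. Moreover, for infinitely many $n$ there are list models with $O(n)$ references for which every trellis has $2^{\Omega(n)}$ states.*

The two statements about trellises are incompatible. So the case to which $U$ belongs does not depend on its representation or on $\omega$. We prove (a) in the rest of this section and (b) in Section 3.

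### 2.3 Merging Hypotheses

Let $w$ be a string placed on an interval of positions. When we pair $w$ with a reference, we mean the part of the reference on that interval. The *trace* of $w$ is the tuple
$$\big(\mu(w,y^1)+\mathcal I,\ \dots,\ \mu(w,y^N)+\mathcal I\big)\in(\mathcal A/\mathcal I)^N.$$
Since $\mathcal I$ is a two-sided ideal, the trace of a concatenation is determined by the traces of its parts. A basis of $\mathcal I$ is a constant amount of data, so traces can be computed and compared in polynomial time.

The following bound is the heart of the paper. It holds in both cases of Theorem 1, and we prove it in Appendix A.

**Theorem 2.** *For every counting representation there is a constant $C$ such that, for any $N$ references of length $n$, the strings on any one interval have at most $(2nN)^C$ distinct traces.*

### 2.4 Building the Trellis

Assume $\alpha\mathcal I^2\eta=0$. Suppose the prefixes $u,u'$ have the same trace, and so do the suffixes $v,v'$ on the remaining positions. For every reference $y$,
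$$\alpha\big(\mu(u,y)-\mu(u',y)\big)\big(\mu(v,y)-\mu(v',y)\big)\eta=0.$$
Averaging over the references gives
$$f(uv)-f(u'v)=f(uv')-f(u'v'). \tag{3}$$
So the cost of replacing a prefix by another with the same trace depends on the suffix only through its trace.

Algorithm 1 keeps one representative string for each trace, in each direction. We write $[w]$ for the representative with the same trace as $w$, and $\lambda$ for the empty string.

**Algorithm 1** Decoding when $\alpha\mathcal I^2\eta=0$.

```
 1: Input: lattice H, list model of length n
 2: Left[0] ← {λ};  Right[n] ← {λ}
 3: for t ← 1 to n do
 4:     Left[t] ← one string per trace in {uc : u ∈ Left[t−1], c ∈ Σ}
 5: for t ← n−1 down to 0 do
 6:     Right[t] ← one string per trace in {cv : c ∈ Σ, v ∈ Right[t+1]}
 7: for t ← 1 to n, u ∈ Left[t−1], c ∈ Σ, v ∈ Right[t] do
 8:     add an arc (t−1, u, [cv]) → (t, [uc], v)
            with label c and weight f(ucv) − f([uc]v)
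 9: make every state (0, λ, v) initial
10: make every state (n, u, λ) final, with weight f(u)
11: return the label of a best path in the intersection with H
```

*Proof of Theorem 1(a).* By Theorem 2 all the sets have polynomial size, so the algorithm runs in polynomial time.

Each $z\in\Sigma^n$ labels exactly one accepting path $(t,u_t,v_t)_{t=0}^n$, because the $u_t$ are forced from the left and the $v_t$ from the right. The string $v_t$ has the same trace as $z_{>t}$, and $u_t$ has the same trace as $u_{t-1}z_t$. By (3), arc $t$ has weight
$$f(u_{t-1}z_{>t-1})-f(u_tz_{>t}).$$
These weights telescope to $f(z)-f(u_n)$. Adding the final weight gives $f(z)$. ∎

## 3 Hard Utilities

### 3.1 Reading Two Slots

We now prove Theorem 1(b). Suppose $\alpha\mathcal I^2\eta\ne0$. By linearity there are two ports, the second marked with tildes, and three matrices $X_k=\mu(g_k,g'_k)$, such that
$$\kappa(i,i',j,j')=\alpha X_0\,L^{\omega i}\Delta R^{\omega i'}\,X_1\,\tilde L^{\omega j}\tilde\Delta\tilde R^{\omega j'}\,X_2\,\eta$$
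is nonzero at $(1,1,1,1)$. By Lemma 1, on positive integers $\kappa$ agrees with a nonzero polynomial of total degree at most $4d$. We denote this polynomial by $\kappa$ too.

Our hypotheses have the form $g_0\,w\,g_1\,\tilde w\,g_2$. The left region $w$ consists of slots $0,\dots,\omega M$, each holding $a$ or $b$. The right region $\tilde w$ consists of slots $0,\dots,\omega\tilde M$, each holding $\tilde a$ or $\tilde b$. In either region, *site* $i$ is slot $\omega i$.

For $1\le i<M$ and $1\le j<\tilde M$, define the reference
$$y(i,j)=g_0'\ s^{\omega i}\,r\,(s')^{\omega(M-i)}\ g_1'\ \tilde s^{\omega j}\,\tilde r\,(\tilde s')^{\omega(\tilde M-j)}\ g_2'.$$
If left site $i$ holds $c$ and right site $j$ holds $\tilde c$, then
$$U(z,y(i,j))=\alpha X_0\,G_c(i)\,X_1\,\tilde G_{\tilde c}(j)\,X_2\,\eta, \tag{4}$$
whatever the other slots hold. Here $G_c(i)=L^{\omega i}\mu(c,r)R^{\omega(M-i)}$, and $\tilde G$ is defined likewise.

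### 3.2 Obtaining Both Signs

Probabilities are nonnegative, so we need a way to read both a bit and its negation. Put $D=2d$. The entries of $G_c$ are polynomials of degree less than $D$, so their $D$th finite differences vanish:
$$\sum_{k\text{ even}}\binom Dk G_c(i+k)=\sum_{k\text{ odd}}\binom Dk G_c(i+k). \tag{5}$$
The same holds for $\tilde G$.

For $u\ge1$, let left *group* $u$ consist of the sites $(D+1)u+k$ with $0\le k\le D$. It stores the bit $x_u=0$ by holding $a,b,a,\dots$ at these sites, and $x_u=1$ by holding $b,a,b,\dots$. Right group $v$ stores a bit $\tilde x_v$ in the same way.

Write $i=(D+1)u$ and $j=(D+1)v$. For $\sigma,\tau\in\{0,1\}$, let $B^{\sigma\tau}_{uv}$ consist of the references $y(i+k,j+l)$ with $0\le k,l\le D$, $k\equiv\sigma$ and $l\equiv\tau\pmod2$. Give them the weights $\binom Dk\binom Dl$. By (4) and (5), their total weighted utility is
$$\phi_{uv}(x_u\oplus\sigma,\ \tilde x_v\oplus\tau),$$
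where the function $\phi_{uv}$ does not depend on $\sigma$ or $\tau$. Its mixed difference $\phi_{uv}(0,0)-\phi_{uv}(0,1)-\phi_{uv}(1,0)+\phi_{uv}(1,1)$ equals
$$K=\sum_{k,l\text{ even}}\binom Dk\binom Dl\,\kappa\big(i+k,\ M-i-k,\ j+l,\ \tilde M-j-l\big).$$
Up to additive constants, $B^{00}_{uv}\cup B^{11}_{uv}$ therefore contributes $K\,[x_u=\tilde x_v]$, and $B^{01}_{uv}\cup B^{10}_{uv}$ contributes $K\,[x_u\ne\tilde x_v]$.

As a function of $(u,v,M,\tilde M)$, $K$ is a nonzero polynomial of degree at most $4d$. Indeed, a positive combination of translates of $\kappa$ has the same top-degree part as $\kappa$ up to a positive factor, and the linear change of variables is invertible.

Given $m\ge1$, we choose $m$ groups on each side so that $K\ne0$ for every chosen pair. Substituting a value for one variable makes such a polynomial vanish identically for at most $4d$ values. So we may proceed as follows.

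1. Choose $M$, and then $\tilde M$, among the $4d+1$ integers starting at $(D+1)\big((4d+1)m+1\big)$, keeping $K$ a nonzero polynomial.
2. Choose $m$ values $u\le m+4d$ for which $K$ remains a nonzero polynomial in $v$.
3. Choose $m$ values $v\le m+4dm$ that are roots of none of these $m$ polynomials.

All chosen groups fit in their regions, and the total length is $n=\Theta(m)$. Fill every other slot with $a$ on the left and $\tilde a$ on the right. The resulting $4^m$ hypotheses form a lattice $H$ of width two.

The values of $K$ have a fixed common denominator, so the nonzero ones are bounded away from zero. Scale the weights by $1/|K|$, and exchange the roles of the two unions when $K<0$. We obtain the following.

> For any chosen pair $u,v$, each of the rewards $[x_u=\tilde x_v]$ and $[x_u\ne\tilde x_v]$ is realized on $H$, up to an additive constant, by $O(1)$ references with positive weights of total $O(1)$.

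### 3.3 The Reduction

Take a graph with at most $m$ vertices and with $m'$ edges, where $1\le m'\le m$. Assign a left group to each vertex and a right group to each edge. For an edge $v$ with endpoints $u,u'$, include the reward
$$[x_u=\tilde x_v]+[x_{u'}\ne\tilde x_v].$$
Its maximum over $\tilde x_v$ is $1+[x_u\ne x_{u'}]$. So the best total reward is $m'+\mathrm{maxcut}$, and any hypothesis earns at most $m'+\mathrm{cut}(x)$.

The reference weights sum to at most $C_1m'$ for a constant $C_1$. Normalize them to probabilities. A hypothesis within $\varepsilon$ of the optimum then satisfies
$$\mathrm{cut}(x)\ge\mathrm{maxcut}-\varepsilon C_1m'\ge(1-2\varepsilon C_1)\,\mathrm{maxcut},$$
since $\mathrm{maxcut}\ge m'/2$. Approximating the maximum cut within any constant factor greater than $16/17$ is NP-hard (Håstad, 2001). We can therefore take $\varepsilon_U=1/(40C_1)$.

For the trellis bound, pair the $m$ left groups with the $m$ right groups and reward equality in each pair. Writing bits as $\pm1$, we get that $f$ on $H$ is a constant plus a positive multiple of $x\cdot\tilde x$.

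Consider a trellis state in the layer just after the left region. The hypotheses of $H$ with an accepting path through it form a product set $S\times\tilde S$. On this set $f$ is a function of $x$ plus a function of $\tilde x$. Differences of elements of $S$ are thus orthogonal to differences of elements of $\tilde S$, so the affine hulls of the two sets have dimensions summing to at most $m$.

An affine space of dimension $k$ contains at most $2^k$ points of $\{\pm1\}^m$. Hence $|S||\tilde S|\le2^m$, and the layer needs at least $2^m$ states. This proves Theorem 1(b). ∎

## 4 Applying the Classification

### 4.1 Inexact Decoding for General Models

**Corollary 1.** *Let $U$ be in case (a), and suppose we can draw independent samples from a distribution on $\Sigma^n$. With probability at least $1-\delta$, we can find a hypothesis in $H$ whose expected utility is within $\varepsilon$ of the maximum. The number of samples and the remaining running time are polynomial in $n$, the size of the lattice, $1/\varepsilon$ and $\log(1/\delta)$.*

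*Proof.* By Lemma 1, $|U|\le B$ for some $B$ polynomial in $n$. Draw
$$N=\big\lceil 8B^2\varepsilon^{-2}\ln(2|\Sigma|^n/\delta)\big\rceil$$
samples. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every hypothesis has its sample average within $\varepsilon/2$ of its expectation. Run Algorithm 1 on the samples. ∎

No independence or Markov assumption is needed. In case (b) no such scheme exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$, since list models can be sampled.

The error cannot be removed in general. Zero–one utility is in case (a), as shown below, but finding the most probable string of a probabilistic automaton is NP-hard (Casacuberta and de la Higuera, 2000).

### 4.2 F-Scores

Let $A(z,y)$, $P(z)$ and $T(y)$ be counting utilities with nonnegative integer values, where $P$ depends only on $z$ and $T$ only on $y$. Assume that $A=0$ whenever $P=T=0$. For a fixed rational $\beta>0$, define
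$$F=\frac{(\beta+1)A}{P+\beta T},\qquad\text{with }0/0=1.$$

**Corollary 2.** *Decoding for $F$, with lattices and list models, takes polynomial time if $A$ is in case (a). It is NP-hard if $A$ is in case (b).*

*Proof.* Suppose $A$ is in case (a). By Lemma 1, $P$ takes polynomially many values. We can restrict $H$ to $P(z)=\pi$ by tracking the matrix of $P$'s representation against one fixed reference. On the restricted lattice, $F(\cdot,y^k)$ is either constant or a fixed positive multiple of $A(\cdot,y^k)$. Reweight the references, run Algorithm 1 for each $\pi$, and keep the best result.

Suppose $A$ is in case (b). Represent $A$ using the direct sum of the representations of $A$ and $P$, which does not change its case. Apply Section 3 to this representation. A reference that uses $s$ and $\tilde s$ in every slot gives all hypotheses in $H$ the same matrix, so $P$ is constant on $H$. Multiply the weight of each reference $y$ by $P+\beta T(y)$ and renormalize. The expected F-score is then a positive multiple of the objective in Section 3.3. ∎

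### 4.3 Deciding the Criterion

**Theorem 3.** *Given a counter automaton, one can compute a basis of $\mathcal I$ and decide which case of Theorem 1 holds.*

*Proof.* Use the representation of Section 1.3, with $\omega=d\cdot|Q|!$ for state set $Q$. The *profile* of a pair of strings records, for each starting state, the ending state and the total counter increment. The profile and the matrix $\mu$ determine each other. Once the state map is fixed, $\mu$ is a polynomial in the increments.

A finite automaton reading $a,b,s,r,s'$ in parallel can track the state maps of all six hypothesis–reference pairs. The increments are linear functions of the numbers of times it uses each transition. For each choice of six state maps, the possible vectors of transition counts form an effectively semilinear set (Parikh, 1966). This means a computable finite union of affine images of sets $\mathbb N^k$. The port conditions are equalities of state maps together with linear equations, and imposing linear equations preserves effective semilinearity (Ginsburg and Spanier, 1966).

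The signals are therefore the values of finitely many computable matrix polynomials on sets $\mathbb N^k$. The values of such a polynomial span the same space as its coefficients. Closing this space under left and right multiplication by the matrices $\mu(c,c')$ gives $\mathcal I$. The test $\alpha\mathcal I^2\eta=0$ is then linear algebra. ∎

### 4.4 Examples

We take $\Sigma=\{0,1\}$.

*True positives.* Here $\mu(c,c')=\begin{pmatrix}1&cc'\\0&1\end{pmatrix}$. Every signal is strictly upper triangular, so $\mathcal I^2=0$. Corollary 2 recovers the tractability of the ordinary F-score.

*Zero–one utility.* Here $\mu(c,c')=[c=c']$ is a scalar. In a port with $a\ne b$, the string $s$ cannot equal both, so $L=0$. Thus $\mathcal I=0$.

*Correct spans of all lengths.* Let $U$ count the nonempty intervals on which $z$ and $y$ agree. This is the top right entry of the product of the matrices
$$\begin{pmatrix}1&1&1\\0&1&1\\0&0&1\end{pmatrix}\text{ for agreement},\qquad \begin{pmatrix}1&0&0\\0&0&0\\0&0&1\end{pmatrix}\text{ for disagreement}.$$
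If $a\ne b$, the middle diagonal entries of $L$ and $R$ are zero. Multiplying out shows that a signal can be nonzero only in its top right entry. Again $\mathcal I^2=0$.

*Squared true positives.* Take the port $a=r=1$ and $b=s=s'=0$. Then $L=R=1$, and $\alpha\Delta^2\eta=2$ is the second difference of $A^2$. This utility is in case (b).

*Perfect recall.* Let $U=1$ if there are no false negatives, and $U=0$ otherwise. Then $\mu(c,c')=[c\ge c']$, and the same port has signal $1$. This utility is in case (b). If all strings are admissible, however, the all-ones hypothesis is optimal. So the lattice cannot be dropped from Theorem 1(b).

## 5 Conclusion and Related Work

We have classified lattice decoding for all counting utilities. Either one generic trellis construction decodes every list model exactly in polynomial time, or decoding is NP-hard to approximate and trellises must be exponentially large. The exponent supplied by our proof is very large, and we make no claim about practical running times. Two classifications remain open: that of decoding when all strings are admissible, and that of exact decoding when the model is a probabilistic automaton.

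The description of utilities by two-tape automata with counts follows Jansche (2007). Fixing the number of predicted positives and reweighting the references, as in Corollary 2, is the idea of Dembczyński et al. (2011). For zero–one utility, de la Higuera and Oncina (2011) give an algorithm that is polynomial in the inverse of the optimal probability, a precursor of Corollary 1 for that measure.

Our theorem is similar in form to the dichotomy for finite-valued constraint satisfaction (Thapper and Živný, 2016). There, constraints from a fixed language may be applied to arbitrary tuples of variables. Here every reference involves the whole ordered sequence, and the question is whether it can select individual variables at all.

The two-directional trellis is a bimachine in the sense of Schützenberger (1961). Factorization forests (Simon, 1990) are a standard tool for polynomial growth bounds, including for the class of functions considered here (Colcombet et al., 2023). Theorem 2 differs from such bounds in that it counts the joint behavior against $N$ arbitrary references, with an exponent independent of $N$. Its proof selects, for each hypothesis, a bounded number of references that control all the others.

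## Appendix A Proof of Theorem 2

We use two classical results.

**Simon's theorem** (Simon, 1990). Let $h$ be a morphism from $\Sigma^+$ to a finite semigroup. Single letters have height $0$. A string has height at most $g+1$ if it has height at most $g$, or if it equals $w_1\cdots w_k$, where each $w_i$ has height at most $g$ and either $k=2$ or all $h(w_i)$ equal one idempotent. Then the heights of all strings are bounded by a constant.

**Levitzki's theorem** (see Radjavi and Rosenthal, 2000, Chapter 2). If every element of a multiplicative semigroup of $k\times k$ matrices over a field is nilpotent, then every product of $k$ of its elements is zero.

Define the *type* of a nonempty hypothesis string by
$$h(w)=\big\{\overline{\mu(w,y)} : y\in\Sigma^{|w|}\big\}\subseteq\mathcal M.$$
Then $h(ww')=h(w)h(w')$ under the product of sets, so Simon's theorem applies.

Fix an idempotent type $e$, and let
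$$\mathcal S=\{\mu(w,y):h(w)=e,\ y\in\Sigma^{|w|}\}.$$
This is a semigroup, and its span $\mathcal B$ is an algebra of dimension at most $d^2$. For $\Theta\subseteq e$, let $\mathcal K_\Theta$ be the ideal of $\mathcal B$ generated by
$$\{X^\omega : X\in\mathcal S,\ \overline X\in e\Theta e\}.$$
Put $\nu=3(d^2+1)$.

**Lemma 2.** *If a product of elements of $\mathcal S$ has at least $\nu$ factors $X$ with $\overline X\in\Theta$, then it lies in $\mathcal K_\Theta$.*

*Proof.* The set $\mathcal S_\Theta=\{X\in\mathcal S:\overline X\in e\Theta e\}$ is a semigroup, and its elements are nilpotent in $\mathcal B/\mathcal K_\Theta$. After adjoining an identity, this quotient acts faithfully on itself by matrices of size at most $d^2+1$. By Levitzki's theorem, any product of $d^2+1$ elements of $\mathcal S_\Theta$ lies in $\mathcal K_\Theta$.

Cut the given product into $d^2+1$ consecutive parts, each containing at least three of the specified factors. In each part, one such factor is neither first nor last. So each part belongs to $\mathcal S_\Theta$. ∎

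For strings $a,b$ of type $e$ and equal length, define
$$\Theta(a,b)=\big\{\overline{\mu(a,s)} : s\in\Sigma^{|a|},\ \mu(a,s)=\mu(b,s)\big\}\subseteq e.$$

**Lemma 3.** *Let $\Theta=\Theta(a,b)$, and let $\Delta=\mu(a,r)-\mu(b,r)$ for any $r\in\Sigma^{|a|}$. Then $\mathcal K_\Theta\,\Delta\,\mathcal K_\Theta\subseteq\mathcal I$.*

*Proof.* Since $\mathcal I$ is an ideal of $\mathcal A$, it suffices to show that $EW\Delta W'E'\in\mathcal I$, where $E,E'$ are generators of $\mathcal K_\Theta$ and $W,W'\in\mathcal S\cup\{1\}$. Write $EW=\mu(u,p)$ and $W'E'=\mu(v,p')$, with $u$ and $v$ of type $e$.

The idempotent $\overline E$ lies in $e\Theta e$. So $\overline E=\tau_1\,\overline{\mu(a,s_0)}\,\tau_2$ for some $\tau_1,\tau_2\in e$ and some $s_0$ with $\mu(a,s_0)=\mu(b,s_0)$. Because $u$ and $v$ have type $e$, there are strings $s_1,s_2$ with $\overline{\mu(u,s_1)}=\tau_1$ and $\overline{\mu(v,s_2)}=\tau_2$. For $s=s_1s_0s_2$ we get
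$$\mu(uav,s)=\mu(ubv,s)=:L,\qquad\overline L=\overline E.$$
In the same way we find $s'$ with $\mu(uav,s')=\mu(ubv,s')=:R$ and $\overline R=\overline{E'}$.

The hypothesis strings $uav,ubv$ and the reference strings $s,\ prp',\ s'$ form a port. Its signal is
$$L^\omega\,EW\Delta W'E'\,R^\omega\in\mathcal I. \tag{6}$$

It remains to remove the outer factors. The matrix $G=EL^\omega$ maps the column space of $E$ into itself. A block triangular matrix has rank at least that of its block diagonal part. Using Lemma 1,
$$\operatorname{rank}GE\ \ge\ \operatorname{rank}\overline{GE}=\operatorname{rank}\overline E=\operatorname{rank}E.$$
So $G$ is invertible on the column space of $E$. By the Cayley–Hamilton theorem, there is a polynomial $\psi$ with $E=\psi(G)GE$. Hence $E\in\mathcal A\,L^\omega E$. The same argument on row spaces gives $E'\in E'R^\omega\mathcal A$. Multiplying (6) by suitable elements of $\mathcal A$ on both sides yields $EW\Delta W'E'\in\mathcal I$. ∎

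*Proof of Theorem 2.* Let $B_g$ be the largest number of traces of strings of height at most $g$ on any one interval. Then $B_0\le|\Sigma|$. By Simon's theorem it suffices to prove
$$B_{g+1}\le(2nNB_g)^{O(1)}.$$
Products of two strings of height at most $g$ contribute at most $nB_g^2$ traces. There are constantly many idempotent types, so fix one of them, $e$. Consider strings $w=w_1\cdots w_k$ on a fixed interval, whose *blocks* $w_i$ have type $e$ and height at most $g$.

*Step 1: choose witnesses and mark blocks.* Mark the first and last blocks. Then do the following for each $\Theta\subseteq e$.

Let $j_\Theta$ be the largest $j\ge1$ such that $\mu(w_1\cdots w_j,y)\notin\mathcal K_\Theta$ for some reference $y$ in the list. Choose such a reference $y_\Theta$ and call it a *witness*. If there is no such $j$, put $j_\Theta=0$ and choose any reference. Mark block $j_\Theta+1$ if it exists.

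Next scan the blocks $i=1,\dots,j_\Theta$. Mark block $i$ if some run $w_{i'}\cdots w_i$, beginning after all earlier marks of this scan, satisfies
$$\overline{\mu(w_{i'}\cdots w_i,\,y_\Theta)}\in\Theta.$$
The runs that cause these marks are disjoint. By Lemma 2 and the choice of $y_\Theta$, the scan makes fewer than $\nu$ marks. Afterwards the following holds.

> (∗) If $a$ is a nonempty run of unmarked blocks and $\overline{\mu(a,y_\Theta)}\in\Theta$, then the prefix $u$ of $w$ before $a$ satisfies $\mu(u,y)\in\mathcal K_\Theta$ for every reference $y$ in the list.

Indeed, $u$ is nonempty because the first block is marked. If the conclusion failed, $u$ would have at most $j_\Theta$ blocks. The run $a$ does not contain block $j_\Theta+1$, so it would lie within the first $j_\Theta$ blocks. But then the scan would have marked its last block.

Carry out the mirror image of this procedure for suffixes, with its own witnesses. This gives the mirror image of (∗). In total there are constantly many witnesses and marked blocks.

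*Step 2: record a signature.* Cut $w$ into pieces: the marked blocks, and the maximal runs of unmarked blocks, which we call *gaps*. The *signature* of $w$ records

1. the index of the witness for each $\Theta$ and each direction;
2. the positions of the pieces, and which of them are gaps;
3. the trace of each marked block;
4. the exact matrix $\mu(a,y)$ for each gap $a$ and each witness $y$.

Each item has constantly many entries. By Lemma 1 and the definition of $B_g$, there are $(2nNB_g)^{O(1)}$ signatures.

*Step 3: equal signatures give equal traces.* Let $w=a_1\cdots a_t$ and $w'=b_1\cdots b_t$ be the decompositions into pieces of two strings with the same signature. For any reference $y$ in the list,
$$\mu(w,y)-\mu(w',y)=\sum_{i=1}^t\mu(a_1\cdots a_{i-1},y)\,\big(\mu(a_i,y)-\mu(b_i,y)\big)\,\mu(b_{i+1}\cdots b_t,y).$$
If piece $i$ is a marked block, the middle factor lies in $\mathcal I$ by item 3.

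If piece $i$ is a gap, then $a_i$ and $b_i$ have type $e$ and equal length. Put $\Theta=\Theta(a_i,b_i)$. By items 1 and 4, every witness $y^*$ satisfies $\mu(a_i,y^*)=\mu(b_i,y^*)$. The block diagonal part of this matrix therefore lies in $\Theta$. This applies in particular to the two witnesses chosen for $\Theta$ itself.

By (∗) for $w$, the left factor of the $i$th term lies in $\mathcal K_\Theta$. By the mirror image of (∗) for $w'$, so does the right factor. Lemma 3 then shows that the term lies in $\mathcal I$.

Every term of the sum is thus in $\mathcal I$, so $w$ and $w'$ have the same trace. This proves the recurrence for $B_{g+1}$, and with it the theorem. ∎
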